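# The Price of Delay in Long-Term Square-Loss Prediction: Spread and Age of the Experts' Forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract**

For interval forecasting $d$ steps ahead with $N$ experts, the square loss and outcomes in $[-B,B]$, the regret bounds of Burnaev, Korotin and V'yugin grow as $2B^2d^2\ln N$. We determine the minimax regret, up to absolute constant factors, in terms of two further parameters: the spread $2a$ of the competing forecasts and their age $j$. When $a^2\max\{1,d/j\}/B^2$ is small, we also determine the leading constant for large $N$. In particular, for experts that never revise their forecasts, the optimal coefficient of $\ln N$ is
$$(1+o(1))\left(2B^2d+2a^2d^2\ln\min\{d,B^2/a^2\}\right)$$
as $a/B\to0$, uniformly in $d$. The lower bound uses a time series whose memory decays harmonically. The upper bound is attained by an algorithm that forecasts its least favourable future. With no restriction on the spread, the order $B^2d^2\ln N$ cannot be improved.

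**Keywords:** prediction with expert advice, long-term interval forecasting, sliding experts, delayed feedback, square loss, lower bounds

## 1. Introduction

We study the game of long-term prediction with expert advice introduced by Burnaev, Korotin and V'yugin (2017), cited below as BKV. At every step a learner forecasts the next $d$ elements of a time series. It competes with forecasts that the experts issued earlier: either an infinite forecast made at one past moment (BKV, Theorem 2), or a sliding forecast that is always $j$ steps old (BKV, Theorem 3). In both theorems the coefficient of $\ln N$ is $d^2/\eta$. For the square loss on $[-B,B]$ this equals $2B^2d^2$. The later paper of Korotin et al. (2017) has the same coefficient.

One factor $d$ comes from the delay of the feedback, and the other from the number of forecasts made at once. Each is necessary in isolation, by Weinberger and Ordentlich (2002) and Adamskiy et al. (2019) respectively. In interval forecasting, however, the same outcome is forecast $d$ times, so a later forecast can offset an earlier one. Work on delayed feedback with curved losses (Korotin et al. 2018, Qiu et al. 2025, Ryabchenko et al. 2026) considers one forecast per outcome, and the multi-horizon method of Kim et al. (2026) treats the horizons separately. We know of no published bound that measures what the overlap is worth for the square loss.

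Suppose that competing forecasts differ by at most $2a$ and are $j$ steps old. We give an explicit quantity $F=F(d,j,a,B)$, defined in (3), such that the minimax regret is $\Theta(F\ln N)$ with absolute constants. For large $N$, the ratio of the two tends to 1 as
$$\delta=\frac{a^2}{B^2}\max\{1,d/j\}\to0 .$$
For experts that never revise, which is a case of $j\ge d-1$,
$$F=2B^2d+2a^2d^2\left(\ln\min\{d,B^2/a^2\}+O(1)\right).\tag{1}$$
For sliding experts with $j\ge1$, as $\delta\to0$ and $j\ln(2j)/d\to0$,
$$F=2B^2d+(1+o(1))\,\frac{2a^2d^3}{3j}.\tag{2}$$

The term $2B^2d$ is what Vovk's (1998) aggregating algorithm would give if all $d$ forecasts could be made one step ahead. The second term is the price of delay. The experts need not be accurate for it to be small; they only need to be close to each other. For example, with $d=100$, $a=B/50$ and non-revising experts, our algorithm replaces the coefficient $20000B^2$ by less than $250B^2$. When $\delta$ is not small, we obtain the order of the regret but not its exact constant.

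Section 2 defines the game and lists the tools. Subsection 3.1 presents the algorithm, and Subsection 3.2 the matching lower bound. Subsection 3.3 shows which features of the game the improvement needs. Section 4 transfers the results to the two settings of BKV. Elementary estimates of $F$, including (1) and (2), are proved in Appendix A.

## 2. Preliminaries

Fix integers $d\ge1$, $j\ge0$ and numbers $0<a\le B$. All outcomes and forecasts lie in $[-B,B]$. A *slot* $(u,s)$, where $1\le u\le T$ and $1\le s\le d$, is the task of forecasting $\omega_u$ at horizon $s$. At each integer time $t$:

1. The outcome $\omega_t$ is revealed, if $1\le t\le T$.
2. For the slots with $u-s-j=t$, the experts announce $\xi^i_{u,s}$, subject to $|\xi^i_{u,s}-\xi^{i'}_{u,s}|\le2a$ for all $i,i'$.
3. For the slots with $u-s=t$, the learner announces $\gamma_{u,s}$.

The choice $a=B$ imposes no restriction. We call the experts *non-revising* if $j\ge d-1$ and $\xi^i_{u,s}$ does not depend on $s$.

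The regret to expert $i$ up to time $t$ is
$$R^i_t=\sum_{u\le t}\Delta^i_u,\qquad \Delta^i_u=\sum_{s=1}^d\left[(\omega_u-\gamma_{u,s})^2-(\omega_u-\xi^i_{u,s})^2\right].$$
Let $\mathcal R_N$ be the supremum over $T$ of the minimax value of $\max_{i\le N}R^i_T$.

For $0\le k\le d-1$ put $\kappa_k=\min\{k,j\}$ and $n_k=d-k+\kappa_k$. Among the horizons $1\le s\le d$, exactly $n_k$ satisfy $k<s+j$, and exactly $\kappa_k$ satisfy $s\le k<s+j$. Define
$$r_k=\frac{n_ka^2}{\kappa_kB^2+n_ka^2},\qquad F=2B^2\sum_{k=0}^{d-1}n_kr_k.\tag{3}$$
Note that $n_0=d$, $r_0=1$ and $2B^2d\le F\le2B^2d^2$. The value of $F$ is the same for all $j\ge d-1$.

By scaling, we take $B=1$ in all constructions, lemmas and proofs.

**Lemma 1** *Let $1\le j\le d$ and $\mu=da^2$, so that $\delta=\mu/j$. Then*
$$F\ge\frac{d\mu}{2}\ln\left(1+\frac1{2\delta}\right),\qquad F\ge\frac{d^2\delta}{4(1+\delta)},\qquad\sum_{k\ge1}r_k^2\le\mu+d\delta^2 .$$

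The proof is in Appendix A. We also use three standard facts.

*Hoeffding's lemma.* If $Z$ takes values in an interval of length $2b$, then $\ln \mathbb Ee^{\lambda Z}\le\lambda \mathbb EZ+\lambda^2b^2/2$ for all real $\lambda$.

*Hölder's inequality*, used as in Adamskiy et al. (2019). For a probability vector $w$ and positive numbers $c_l$,
$$\sum_iw_ie^{A^i_l/c_l}\le1\ \text{ for all } l\quad\Longrightarrow\quad\sum_iw_i\exp\frac{\sum_lA^i_l}{\sum_lc_l}\le1.\tag{4}$$

*Shannon's rate–distortion theorem* (Cover and Thomas 2006, Theorem 10.2.1), for the distortion $|x|-\sigma x$. Let $X$ take finitely many values and let $\sigma\in\{-1,1\}$ be jointly distributed with it. Let $I$ exceed their mutual information in nats, and let $g<\mathbb E[\sigma X]$. Let $X_1,X_2,\dots$ be independent copies of $X$. Then for all large $m$ there is a set $\mathcal C\subseteq\{-1,1\}^m$ with
$$|\mathcal C|\le e^{mI},\qquad \mathbb E\max_{\sigma\in\mathcal C}\sum_{b=1}^m\sigma_bX_b\ge mg.\tag{5}$$

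## 3. Matching bounds for the regret

### 3.1. Forecasting the least favourable future

The algorithm asks what its regret would be if it forecast a vector $\mathbf y$, kept this forecast, and $\mathbf y$ came true. It announces the vector for which an exponential average of these regrets is largest. Two related ideas are guessing the losses that have not yet arrived (Flaspohler et al. 2021) and building the worst-case future into a potential (Rakhlin et al. 2012).

For Section 4 we allow a countable pool with positive prior weights $p_i$ summing to 1. We also allow specialists in the sense of Freund et al. (1997). Each outcome $u$ has a finite set $E_u$ of active experts, known at time $u-d$, and $\Delta^i_u=0$ for $i\notin E_u$. We put $E_u=\emptyset$ for $u\notin[1,T]$.

Define
$$\bar a=\frac{e^{4a}-1}{4},\qquad c_k=\frac{2n_k^2\bar a^2}{\kappa_k+n_k\bar a^2},\qquad C=2da^2+\sum_{k=0}^{d-1}c_k.$$
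Since $a\le\bar a\le ae^{4a}$ and $F\ge2d$,
$$C\le(a^2+e^{8a})F\le e^{9a}F.\tag{6}$$

The algorithm maintains probability vectors $w_t$ on the pool. It *opens* slot $(u,s)$ at time $t=u-\min\{s+j,d\}$, and does not need the experts' forecasts for this slot before then. On opening, it computes the mean $z_{u,s}$ of these forecasts under $w_{t-1}$ conditioned on $E_u$. Writing $z=z_{u,s}$ and $x=\xi^i_{u,s}-z$, it assigns to each expert $i\in E_u$ the provisional loss
$$\hat l^{\,i}_{u,s}(y)=(y-\xi^i_{u,s})^2+2xy-2\ln(\cosh x+y\sinh x),\qquad y\in[-1,1].$$
Here $\cosh x+y\sinh x=\mathbb Ee^{xZ}$ for a random sign $Z$ with mean $y$. Jensen's inequality and Hoeffding's lemma therefore give
$$(y-z)^2-2x(y-z)\ \le\ \hat l^{\,i}_{u,s}(y)\ \le\ (y-\xi^i_{u,s})^2.\tag{7}$$

For $t<u\le t+d$ and $i\in E_u$, define the provisional regret
$$Q^i_{u,t}(y)=\sum_{s>u-t}(y-\gamma_{u,s})^2-\sum_{s\ge u-t-j}\hat l^{\,i}_{u,s}(y),$$
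where $s$ ranges over $1,\dots,d$. The first sum is over the forecasts issued before time $t$. The second is over the slots open at time $t$. For $i\notin E_u$ put $Q^i_{u,t}=0$. Finally, for $\mathbf y\in[-1,1]^d$ let
$$G^i_t(\mathbf y)=R^i_t+\sum_{s=1}^dQ^i_{t+s,t}(y_s),\qquad\Phi_t(\mathbf y)=\sum_ip_i\,e^{G^i_t(\mathbf y)/C}.$$

**Algorithm A**

Put $w_{-d}=p$.

**FOR** $t=1-d,\dots,T$

1. Observe $\omega_t$ if $t\ge1$, and open the slots due at time $t$.
2. Find a maximizer $\mathbf y_t$ of the continuous function $\Phi_t$ on $[-1,1]^d$.
3. Announce $\gamma_{t+s,s}=y_{t,s}$ for $1\le s\le d$.
4. Put $w_{i,t}=p_i\,e^{G^i_t(\mathbf y_t)/C}/\Phi_t(\mathbf y_t)$.

**ENDFOR**

We show that $\max\Phi_t$ does not increase. The next two lemmas deal with a newly opened slot and with a newly issued forecast.

**Lemma 2** *Let slot $(u,s)$ be opened at time $t+1$. Put $O^i(y)=-\hat l^{\,i}_{u,s}(y)$ for $i\in E_u$ and $O^i(y)=0$ otherwise. Then $\sum_iw_{i,t}\,e^{O^i(y)/(2a^2)}\le1$ for all $y\in[-1,1]$.*

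**Proof.** The exponential equals 1 for inactive experts, so we may condition $w_t$ on $E_u$. Then $x=\xi^i_{u,s}-z$ has mean zero and lies in an interval of length $2a$. By (7) and Hoeffding's lemma,
$$\ln \mathbb Ee^{O^i(y)/(2a^2)}\le\frac{(y-z)^2}{a^4}\cdot\frac{a^2}2-\frac{(y-z)^2}{2a^2}=0.\qquad\triangle$$

**Lemma 3** *Let $0\le k\le d-1$ and $u=t+1+k$, and let $\gamma=\gamma_{u,k+1}$ be the forecast of $\omega_u$ issued at time $t$. Put*
$$A^i_k(y)=Q^i_{u,t}(y)+(y-\gamma)^2-Q^i_{u,t}(\gamma)$$
*for $i\in E_u$, and $A^i_k(y)=0$ otherwise. Then $\sum_iw_{i,t}\,e^{A^i_k(y)/c_k}\le1$ for all $y\in[-1,1]$.*

**Proof.** Again condition $w_t$ on $E_u$. Let $f(y)=c_k\ln \mathbb Ee^{A^i_k(y)/c_k}$, so that $f(\gamma)=0$. The derivative $f'(\gamma)$ is a positive multiple of $\partial\Phi_t/\partial y_{k+1}$ at the maximizer $\mathbf y_t$. Hence $f'(\gamma)(y-\gamma)\le0$ for all $y\in[-1,1]$, and it suffices to prove that $f$ is concave.

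For an open slot $(u,s)$ put
$$v^i_s=\frac{\sinh x}{\cosh x+y\sinh x},\qquad x=\xi^i_{u,s}-z_{u,s}.$$
The first and second derivatives of $\hat l^{\,i}_{u,s}$ in $y$ are $2(y-z_{u,s})-2v^i_s$ and $2+2(v^i_s)^2$. As a function of $y$, the quantity $A^i_k$ contains $d-k$ squares and $n_k=d-k+\kappa_k$ provisional losses. So, with $V^i=\sum_sv^i_s$,
$$(A^i_k)'=2V^i+(\text{a term independent of }i),$$
$$(A^i_k)''=-2\kappa_k-2\sum_s(v^i_s)^2\le-2\kappa_k-\frac{2(V^i)^2}{n_k}.$$

The derivative of $v^i_s$ in $x$ is $(\cosh x+y\sinh x)^{-2}$, which lies in $(0,e^{2|x|}]$. As $i$ varies, $x$ stays in an interval of length $2a$ that contains 0. Thus $v^i_s$ stays in an interval of length $\int_0^{2a}e^{2x}dx=2\bar a$.

Let $\mathbb E_y$ denote expectation under the weights proportional to $w_{i,t}e^{A^i_k(y)/c_k}$ on $E_u$, and let $q$ be the variance of $V^i$ under these weights. Then $q\le n_k^2\bar a^2$ and $q\le \mathbb E_y(V^i)^2$. Therefore
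$$f''(y)=\frac{4q}{c_k}+\mathbb E_y(A^i_k)''\le2q\left(\frac2{c_k}-\frac{\kappa_k}{n_k^2\bar a^2}-\frac1{n_k}\right)=0.\qquad\triangle$$

Now fix $\mathbf y\in[-1,1]^d$ and put $y_0=\omega_{t+1}$. For an active expert, passing from $Q^i_{u,t}$ to $Q^i_{u,t+1}$ adds the square belonging to the forecast issued at time $t$. It also subtracts the provisional losses of the slots opened at time $t+1$. For the revealed outcome $u=t+1$, the right inequality in (7) gives
$$\Delta^i_u\le Q^i_{u,t}(\omega_u)+(\omega_u-\gamma_{u,1})^2,\qquad i\in E_u.$$
Consequently, for every $i$,
$$G^i_{t+1}(\mathbf y)-G^i_t(\mathbf y_t)\le\sum_{k=0}^{d-1}A^i_k(y_k)+\sum_{(u,s)\text{ opened at }t+1}O^i_{u,s}(y_{u-t-1}).$$

At most one slot of each horizon is opened at a time, so the last sum can be padded with zeros to exactly $d$ terms. Lemmas 2 and 3 and inequality (4) give $\Phi_{t+1}(\mathbf y)\le\Phi_t(\mathbf y_t)$. Since $\Phi_{-d}\equiv1$, we conclude that
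$$G^i_t(\mathbf y)\le C\ln(1/p_i)\quad\text{for all }i,t,\mathbf y.$$
At the end of the game $G^i_T=R^i_T$. At any earlier time $Q^i_{u,t}\ge-4d$ by (7), so $R^i_t\le G^i_t+4d^2$. Using (6) and restoring $B$, we have proved the upper bound.

**Theorem 4** *For all $d\ge1$, $j\ge0$ and $0<a\le B$, Algorithm A guarantees, for every expert $i$,*
$$R^i_T\le e^{9a/B}F\ln(1/p_i).$$
*In particular, $\mathcal R_N\le e^{9a/B}F\ln N$. If the algorithm is run without knowing $T$, the bound holds at all times with the additional term $4B^2d^2$.*

### 3.2. A time series with long memory

As in the lower bound of Haussler et al. (1998), we use random outcomes and experts that slightly perturb a base forecast. The new ingredient is the dependence between outcomes.

Suppose that a random shock moves the outcome $k$ steps later by $h_k$. The shock helps a lucky expert in proportion to $\sum_kn_kh_k$. It also lets the learner gain about $\sum_k\kappa_kh_k^2$ on the base forecast. The adversary balances the two effects by taking $h_k$ proportional to $r_k$. For non-revising experts these coefficients decay like $1/k$, which produces the logarithm in (1).

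**Parameters.** Let $1\le j\le d$ and $0<\varepsilon\le1/28$. Put
$$\rho=\min\left\{1,\sqrt{d/(\varepsilon F)}\right\},\qquad\theta=\rho a,$$
$$h_0=1-\varepsilon,\qquad h_k=\rho r_k\ \ (1\le k<d),\qquad\Lambda=\sum_{k=0}^{d-1}n_kh_k.$$
By Lemma 1, both $d\theta^2$ and $\sum_{k\ge1}h_k^2$ are at most
$$\frac{d(\mu+d\delta^2)}{\varepsilon F}\le\frac1\varepsilon\left(\frac2{\ln(1+1/(2\delta))}+4\delta(1+\delta)\right).$$
Hence there is $\delta_0\in(0,1/4]$, depending only on $\varepsilon$, such that $\delta\le\delta_0$ implies
$$d\theta^2\le\varepsilon^3,\qquad\sum_{k\ge1}h_k^2\le\varepsilon^3,\qquad a\le1/2.\tag{8}$$
Assume for now that $\delta\le\delta_0$.

**Outcomes and experts.** The game consists of $m$ independent blocks of length $L\ge d/\varepsilon$. Number the moments of a block $1,\dots,L$. Let $e_1,\dots,e_L$ be independent uniform signs, and put $e_t=0$ for $t\le0$. The outcomes are
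$$\omega_u=(1-\varepsilon)e_u+\varepsilon\sin\left(\frac1\varepsilon\sum_{k=1}^{d-1}h_ke_{u-k}\right)\in[-1,1].$$
They have mean zero by symmetry. Write $\mathbb E_t$ for expectation given all signs up to time $t$.

The experts are indexed by a fixed set $\mathcal C\subseteq\{-1,1\}^m$. In block $b$, expert $\sigma$ announces
$$\xi^\sigma_{u,s}=\mathbb E_{u-s-j}\,\omega_u+a\sigma_b.$$
These forecasts are available on time, differ by at most $2a$, and have absolute value at most $\varepsilon+a\le1$. If $j\ge d-1$, the conditional expectation vanishes. The experts are then non-revising and fixed before the game starts.

The total error of the base forecast in a block is
$$X=\sum_{u=1}^L\sum_{s=1}^d(\omega_u-\mathbb E_{u-s-j}\,\omega_u).$$

**Lemma 5** *We have $(1-\varepsilon)^3L\Lambda^2\le \mathbb EX^2\le L\Lambda^2$ and $\mathbb EX^4\le3L^2\Lambda^4$.*

**Proof.** For $0\le k<\min\{u,d\}$ write
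$$\mathbb E_{u-k}\,\omega_u-\mathbb E_{u-k-1}\,\omega_u=\beta_{u,k}\,e_{u-k},$$
where $\beta_{u,k}$ depends only on the signs before time $u-k$. These increments sum to $\omega_u$. The sine is 1-Lipschitz, so $|\beta_{u,k}|\le h_k$. Also $\beta_{u,0}=h_0$, and for $k\ge1$,
$$\mathbb E\beta_{u,k}=\mathbb E[\omega_ue_{u-k}]=\varepsilon\sin\frac{h_k}\varepsilon\prod_{\substack{1\le l<\min\{u,d\}\\ l\ne k}}\cos\frac{h_l}\varepsilon\ \ge\ h_k\prod_{l=1}^{d-1}\cos\frac{h_l}\varepsilon\ \ge\ (1-\varepsilon)h_k.$$
Here we used (8), $\sin x\ge x\cos x$ on $[0,\pi/2]$, and $\cos x\ge1-x^2/2$.

The increment with lag $k$ occurs in $\omega_u-\mathbb E_{u-s-j}\,\omega_u$ for exactly $n_k$ horizons $s$. Hence
$$X=\sum_{t=1}^L\alpha_te_t,\qquad\alpha_t=\sum_{k:\,t+k\le L}n_k\beta_{t+k,k}.$$
Each $\alpha_t$ depends only on earlier signs, and $|\alpha_t|\le\Lambda$. For $t\le L-d$ we also have $\mathbb E\alpha_t\ge(1-\varepsilon)\Lambda$. Since $\mathbb EX^2=\sum_t\mathbb E\alpha_t^2$ and $L-d\ge(1-\varepsilon)L$, both bounds on $\mathbb EX^2$ follow.

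The fourth moment of the partial sum grows at step $t$ by at most $(6(t-1)+1)\Lambda^4$. Summing over $t$ gives the last bound. $\triangle$

Let $X_b$ be the value of $X$ in block $b$.

**Lemma 6** *If*
$$\mathbb E\max_{\sigma\in\mathcal C}\sum_{b=1}^m\sigma_bX_b\ge(1-5\varepsilon)\,mL\theta\Lambda,\tag{9}$$
*then every learner has expected regret at least $(1-14\varepsilon)F\,mL\theta^2/2$ to the best expert.*

**Proof.** All data available to the learner at time $t$ are determined by the signs up to $t$. Its expected loss in slot $(u,s)$ is therefore at least that of $\mathbb E_{u-s}\,\omega_u$. By orthogonality of the increments, the expected loss of the base forecast $\mathbb E_{u-s-j}\,\omega_u$ exceeds this by at most $\sum_{s\le k<s+j}h_k^2$. Summed over $s$, the learner's advantage is at most $\sum_k\kappa_kh_k^2$ per outcome.

Put $S=\sum_{k\ge1}n_kr_k$, so that $F=2(d+S)$. Since $\kappa_kr_k\le n_ka^2$, the advantage is at most $\theta^2S$. Also $\Lambda\ge(1-\varepsilon)(d+\rho S)$.

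The loss of expert $\sigma$ equals the loss of the base forecast plus $mLda^2-2a\sum_b\sigma_bX_b$. By (9) and $a=\theta/\rho$, the expected regret divided by $mL\theta^2$ is at least
$$2(1-6\varepsilon)\left(\frac d\rho+S\right)-\frac d{\rho^2}-S=(1-12\varepsilon)S+(2-12\varepsilon)\frac d\rho-\frac d{\rho^2}.$$
If $\rho=1$, this equals $(1-12\varepsilon)F/2$. If $\rho<1$, then $d/\rho^2=\varepsilon F$, and it is at least $(1-12\varepsilon)F/2-\varepsilon F$. $\triangle$

We satisfy (9) in two ways. In both, experts are repeated if necessary to bring their number to $N$.

**Large $N$.** Take $L=\lceil d/\varepsilon\rceil$, so that $L\theta^2\le\varepsilon$ by (8). Given $X$, let $\sigma$ be a sign with mean $\tanh Y$, where $Y=\theta X/\Lambda$. The relative entropy of this law to the uniform law is $Y\tanh Y-\ln\cosh Y\le Y^2/2$. By Lemma 5, the mutual information of $X$ and $\sigma$ is at most $L\theta^2/2$. From $Y\tanh Y\ge Y^2-Y^4/3$ and Lemma 5 we get
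$$\mathbb E[\sigma X]\ge L\theta\Lambda\left((1-\varepsilon)^3-L\theta^2\right)\ge(1-4\varepsilon)L\theta\Lambda.$$
Apply (5) with $I=(1+\varepsilon)L\theta^2/2$ and $m=\lfloor(\ln N)/I\rfloor$. For large $N$ we obtain a set of at most $N$ experts satisfying (9). By Lemma 6 the regret is at least $(1-16\varepsilon)F\ln N$ for all large $N$.

**Every $N\ge2$.** Take $\varepsilon=1/28$, $L=\lfloor1/(3\theta^2)\rfloor$, $m=\lfloor\log_2N\rfloor$ and $\mathcal C=\{-1,1\}^m$. By (8), $L\theta^2\ge1/4$ and $L\ge d/\varepsilon$. Hölder's inequality and Lemma 5 give
$$\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\ge(1-5\varepsilon)\Lambda\sqrt{L/3}\ge(1-5\varepsilon)L\theta\Lambda.\tag{10}$$
So (9) holds, and the regret is at least $Fm/16$.

If $\delta>\delta_0$, use this second construction with a smaller spread, chosen so that $\delta=\delta_0$. By Lemma 1, the corresponding value of (3) is at least $d^2\delta_0/5\ge\delta_0F/10$.

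Finally, the experts constructed for $j=d$ are fixed in advance. They are therefore admissible for every $j>d$, where $F$ and $\delta$ are unchanged. This proves the lower bound.

**Theorem 7** *Let $j\ge1$.*

*(a) There is an absolute constant $c>0$ such that $\mathcal R_N\ge cF\ln N$ for all $d\ge1$, $N\ge2$ and $0<a\le B$.*

*(b) For every $\varepsilon>0$ there is $\delta_1>0$, depending only on $\varepsilon$, such that $\delta\le\delta_1$ implies $\mathcal R_N\ge(1-\varepsilon)F\ln N$ for all $N\ge N_0(\varepsilon,d,j,a/B)$.*

*Both bounds are forced in games of length $O(\ln N)$, with the other parameters fixed. For $j\ge d-1$ they hold even for non-revising experts whose forecasts are all known in advance.*

Since $a/B\le\sqrt\delta$, the constants in Theorems 4 and 7(b) both tend to 1 as $\delta\to0$.

### 3.3. What the improvement needs

A small spread does not help by itself. The horizons must be scored together, the experts' forecasts must be at least one step old, and the learner must be free to leave their range. The proof below is the repetition argument of Weinberger and Ordentlich (2002).

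**Proposition 8** *Let $m=\lfloor\log_2N\rfloor$. For every $0<a\le B$, the adversary can force regret at least:*

*(i) $sB^2m/3$ if only horizon $s$ is scored, even with non-revising experts;*

*(ii) $d(d+1)B^2m/6$ if $j=0$;*

*(iii) $d(d+1)aBm/2$, with non-revising experts, if the learner always forecasts between the smallest and the largest expert forecast.*

**Proof.** Outcomes come in runs, each repeating one independent uniform sign. There are $m$ blocks of runs, and the experts realize all $2^m$ choices of one sign per block. Call a slot *blind* if the learner must fill it before its run begins. The learner's expected loss in a blind slot is at least 1.

For (i) and (ii), a block has $n=\lceil1/(3a^2)\rceil$ runs. In blind slots the experts forecast $\pm b$, where $b=(3n)^{-1/2}\le a$. By the first inequality in (10), the sum $W$ of $n$ independent signs satisfies $\mathbb E|W|\ge\sqrt{n/3}$. If each run has $K$ scored blind slots, these slots contribute at least $K(2b\,\mathbb E|W|-nb^2)\ge K/3$ per block to the expected regret.

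In (i) take runs of length $s$. All scored slots are blind, and $K=s$. In (ii) take runs of length $d$, so that $K=d(d+1)/2$. In the other slots the experts have seen the sign and forecast it exactly.

In (iii) a block is one run of length $d$, and the experts forecast $\pm a$. The best expert loses $(1-a)^2$ in every slot, and the learner never loses less. In each blind slot the learner's expected excess is at least $1-(1-a)^2\ge a$. $\triangle$

For $j=0$ we have $F=B^2d(d+1)$. So (ii), together with Theorems 4 and 7, gives $\mathcal R_N=\Theta(F\ln N)$ for all $j\ge0$.

Both square-loss substitution rules in BKV return a point between the forecasts being merged. By (iii) and (1), such rules are worse than optimal by an unbounded factor for non-revising experts when $a/B\to0$ and $da/B\to\infty$.

## 4. Experts predicting the infinite future and sliding experts

In Theorem 2 of BKV, each of $N$ experts issues an infinite forecast at every time $\tau\ge1$. The regret to the forecast $(i,\tau)$ is summed over the slots with $\tau\le u-s\le T-d$. Suppose that any two forecasts of the same outcome differ by at most $2a$.

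Run Algorithm A with $j=d-1$, active sets $E_u=\{(i,\tau):\tau\le u-d\}$ and prior $\nu(\tau)/N$, where
$$\nu(\tau)=\frac1{\log_2(\tau+1)}-\frac1{\log_2(\tau+2)}.$$
All slots of $\omega_u$ are opened at time $u-d$, when the active forecasts are available. Theorem 4 covers the slots with $\tau+d\le u\le T$. This set differs from that of BKV in at most $d^2$ slots, each contributing at most $4B^2$. Also $\ln(1/\nu(\tau))=(1+o(1))\ln\tau$.

For the lower bound, let the experts issue the $N\lfloor T/2\rfloor$ trajectories of Theorem 7 during the first $\lfloor T/2\rfloor$ steps. Place the game of that theorem inside $[T/2+d,\,T-d]$. It fits for large $T$ if $\ln N=o(T)$. Set all other outcomes and expert forecasts to zero, so that the other slots contribute nonnegative regret.

**Corollary 9** *Consider the setting of Theorem 2 of BKV with the square loss, where any two forecasts of the same outcome differ by at most $2a$. There is an algorithm whose regret to $(i,\tau)$ is, for all $T$, at most*
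$$e^{9a/B}F\ln\frac N{\nu(\tau)}+8B^2d^2,$$
*with $F$ as in (1). For fixed $d,a,B$, let $T\to\infty$ with $\ln N=o(T)$. Then every limit point of the minimax regret divided by $\ln(NT)$ lies in $[cF,\,e^{9a/B}F]$. If $a^2/B^2\le\delta_1(\varepsilon)$, then $c$ can be replaced by $1-\varepsilon$.*

In Theorem 3 of BKV, the experts and the learner forecast $D$ steps ahead. The sliding expert of age $j$ is compared with the learner on the horizons $1,\dots,D-j$. Up to $O(D^2)$ boundary slots, this is our game with $d=D-j$.

To serve all ages at once, run one copy of Algorithm A for each age. At horizon $s$, merge the copies that forecast at this horizon, using the aggregating algorithm on $s$ disjoint time grids. The merging costs at most $\sum_{s\le D}2B^2s\ln D$. The lower bound transfers by padding with zeros, as above.

**Corollary 10** *Consider the setting of Theorem 3 of BKV with horizon $D$ and the square loss. Suppose that forecasts issued at the same moment for the same outcome differ by at most $2a$. There is one algorithm whose regret to the sliding expert $(i,j)$ is at most*
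$$e^{9a/B}F(D-j,j,a,B)\ln N+O(B^2D^2\ln(2D))$$
*for all $i$, all $0\le j<D$ and all $T$. For each $j\ge1$, the lower bounds of Theorem 7 hold with $d=D-j$ against the experts of age $j$.*

## References

D. Adamskiy, A. Bellotti, R. Dzhamtyrova, Y. Kalnishkan. Aggregating Algorithm for prediction of packs. Machine Learning, 2019. arXiv:1710.08114.

E. Burnaev, A. Korotin, V. V'yugin. Long-Term Sequential Prediction Using Expert Advice. Preprint, 2017.

T. Cover, J. Thomas. Elements of Information Theory. Second edition, Wiley, 2006.

G. Flaspohler, F. Orabona, J. Cohen, S. Mouatadid, M. Oprescu, P. Orenstein, L. Mackey. Online Learning with Optimism and Delay. ICML, 2021. arXiv:2106.06885.

Y. Freund, R. Schapire, Y. Singer, M. Warmuth. Using and combining predictors that specialize. STOC, 334–343, 1997.

D. Haussler, J. Kivinen, M. Warmuth. Sequential prediction of individual sequences under general loss functions. IEEE Transactions on Information Theory, 44:1906–1925, 1998.

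H. Kim, I. Gibbs, M. Mahoney, R. Tibshirani. Online Quantile Omniprediction for Proper Losses. arXiv:2610.21342, 2026.

A. Korotin, V. V'yugin, E. Burnaev. Long-Term Online Smoothing Prediction Using Expert Advice. arXiv:1711.03194 (revised version), 2017.

A. Korotin, V. V'yugin, E. Burnaev. Aggregating Strategies for Long-term Forecasting. arXiv:1803.06727, 2018.

H. Qiu, E. Esposito, M. Zhang. Exploiting Curvature in Online Convex Optimization with Delayed Feedback. ICML, 2025. arXiv:2506.07595.

A. Rakhlin, O. Shamir, K. Sridharan. Relax and randomize: from value to algorithms. NIPS, 2012.

A. Ryabchenko, I. Attias, D. Roy. A Reduction from Delayed to Immediate Feedback for Online Convex Optimization with Improved Guarantees. arXiv:2602.02634, 2026.

V. Vovk. A game of prediction with expert advice. Journal of Computer and System Sciences, 56:153–173, 1998.

M. Weinberger, E. Ordentlich. On delayed prediction of individual sequences. IEEE Transactions on Information Theory, 48:1959–1976, 2002.

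## Appendix A. The size of $F$

As before, $B=1$ and $\mu=da^2$.

**Proof of Lemma 1.** For $0\le k\le d/2$ we have $d/2\le n_k\le d$, so $r_k\ge\mu/(2(\mu+\kappa_k))$. Hence
$$F\ge\frac d2\sum_{k=0}^{\lfloor d/2\rfloor}\frac\mu{\mu+\kappa_k}.$$
Since $\kappa_k\le k$, the sum is at least $\int_0^{d/2}\frac{\mu\,dx}{\mu+x}=\mu\ln(1+d/(2\mu))$. As $d/\mu\ge1/\delta$, the first inequality follows. Since $\kappa_k\le j$, each term is at least $\delta/(1+\delta)$, and there are at least $d/2$ terms. This gives the second inequality. Finally, $r_k\le\mu/(\mu+\kappa_k)$, so
$$\sum_{k\ge1}r_k^2\le\int_0^\infty\frac{\mu^2\,dx}{(\mu+x)^2}+d\,\frac{\mu^2}{j^2}=\mu+d\delta^2.\qquad\triangle$$

**Proof of (1).** For $j\ge d-1$ we have $n_k=d$ and $\kappa_k=k$. Thus
$$F=2d+2a^2d^2\sum_{k=1}^{d-1}\frac1{k+\mu}.$$
The sum differs by at most 1 from $\ln\frac{d+\mu}{1+\mu}$, and this fraction is within a factor 2 of $\min\{d,1/a^2\}$. This proves (1). By Lemma 1 with $j=d$, the error $O(a^2d^2)=O(d\mu)$ is $o(F)$ as $a\to0$, uniformly in $d$. This gives the form stated in the abstract. $\triangle$

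**Proof of (2).** We have
$$F=2d+2a^2\sum_{k=1}^{d-1}\frac{n_k^2}{\kappa_k+n_ka^2}.$$
The terms with $k<j$ sum to at most $d^2\ln(2j)=o(d^3/j)$. For $k\ge j$ the denominators lie in $[j,(1+\delta)j]$, and $n_k$ runs through $d,d-1,\dots,j+1$. These terms sum to $(1+o(1))\,d^3/(3j)$. $\triangle$
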